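\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fd}{\mathbb{F}_d}
\newcommand{\be}{\mathcal{B}}
\newcommand{\br}{\mathbf{b}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\n}{\mathord{\sim}}
\newcommand{\Tr}{\mathbf{t}}
\newcommand{\Fa}{\mathbf{f}}
\newcommand{\Un}{\mathbf{u}}
\newcommand{\ZF}{\mathsf{ZF}}
\newcommand{\ZFC}{\mathsf{ZFC}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\AD}{\mathsf{AD}}
\newcommand{\ADR}{\mathsf{AD}_{\mathbb{R}}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\res}{\mathord{\upharpoonright}}
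\DeclareMathOperator{\SV}{SV}
\DeclareMathOperator{\ch}{ch}

\title{Tree-Like Consistency on the Reals is Equivalent to\\ $\ADR$ + ``$\Theta$ is Regular''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Justification theory defines semantics of non-monotonic logics by evaluating explanations.
Marynissen and Bogaerts claimed that, when explanations are trees, every complementary frame is consistent under every branch evaluation that respects negation.
This claim contradicts the axiom of choice.
We determine its exact strength over $\ZF$ for every vocabulary that has at least four atoms and is a surjective image of the reals.
Here complementarity is stated without choice functions, and trees have one child per element of a rule body.
For countable vocabularies the claim is equivalent to the axiom of determinacy.
For vocabularies of size continuum it is equivalent to $\ADR$ + ``$\Theta$ is regular''.
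For the remaining ones it is false.
The main step is a duality theorem, under $\ADR$ and for Suslin payoffs, for infinite strings of arbitrary monotone quantifiers on the reals.
We also show in $\ZFC$ that a system of the above kind is consistent exactly when a Borel relation locates a bad branch in each justification.
\end{abstract}

\section{Introduction}

Justification theory \cite{DBS15} describes the semantics of non-monotonic logics in terms of explanations.
A \emph{frame} lists, for each fact, the rule bodies from which it may be derived.
A \emph{justification} picks a body for a fact, then a body for each fact in that body, and so on.
A \emph{branch evaluation} assigns values to the resulting paths, and a justification is as good as its worst path.
Different evaluations yield, among others, the supported, Kripke-Kleene, stable and well-founded semantics of logic programs.

The negation $\n x$ of a fact $x$ has rules and justifications of its own, so it is not automatic that $x$ and $\n x$ receive opposite values.
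Systems in which they do are called \emph{consistent}, and the \emph{consistency problem} asks which systems these are.
Earlier work gives the following answers.
\begin{itemize}
\item Denecker \cite{Den93} proved consistency of three particular evaluations when justifications are trees. Marynissen et al.\ \cite{MPBD18} treated four evaluations when justifications are graphs.
\item Marynissen, Bogaerts and Denecker \cite{MBD20} identified justifications with strategies in a game and obtained sufficient conditions for finite fact spaces.
\item Marynissen and Bogaerts \cite[Theorem 3.2]{MB22} stated a complete answer for trees: it suffices that the frame is complementary and that the evaluation respects negation.
\end{itemize}

The last statement is false in $\ZFC$, because an undetermined game of Gale and Stewart \cite{GS53} can be written as a frame with four atoms (Example~\ref{ex:game}).
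That counterexample depends on a well-ordering of the reals.
It leaves open whether the statement is contradictory in itself or is a coherent principle that needs other axioms.
Nor is the statement visibly one of the usual determinacy axioms.
A justification picks \emph{sets} of facts from an arbitrary family.
If the facts are indexed by reals, the associated game has sets of reals as moves, and $\ZF$ refutes the determinacy of all games with such moves \cite{Myc64,GH17}.
What distinguishes justification games is that a body is forgotten as soon as an element has been picked from it.

We settle the status of the statement for all vocabularies with at least four atoms whose atoms can be named by reals.
Our main theorem says that, over $\ZF$,
\emph{the statement is equivalent to $\AD$ for countable vocabularies, is equivalent to $\ADR$ + ``$\Theta$ is regular'' for vocabularies of size continuum, and is false for all others.}
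The theory $\ADR$ + ``$\Theta$ is regular'' has greater consistency strength than $\ADR$ \cite{Sol78} and is consistent relative to a Woodin limit of Woodin cardinals \cite{Sar15}.
Without choice, definitions that agree in $\ZFC$ can come apart, and the equivalences refer to those fixed in Section~\ref{sec:prelims}.
Proposition~\ref{prop:repeated} proves a sufficient condition for the more liberal trees of \cite{MB22}.

The main step is Theorem~\ref{thm:core}: under $\ADR$, infinite strings of \emph{arbitrary} monotone quantifiers on the reals obey De Morgan's law for all Suslin payoffs.
For open and closed payoffs, this law goes back to Aczel \cite{Acz75}.
Our proof has two known ingredients.
One is Solovay's observation that under $\ADR$ the sets definable from a fixed parameter, ordinals and reals are bounded in the Wadge order \cite{Sol78}.
The other is the comparison games of Moschovakis's periodicity theorems \cite[Chapter 6]{Mos09}, which Martin applied to games on the reals \cite{Mar83}.
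The new point is that together they close a loop.
We allow one player only definable sets, and we construct a reply whose sets of answers are again definable.
Such a reply must then work against all sets.

Section~\ref{sec:prelims} fixes the definitions and Section~\ref{sec:problem} states the main theorem.
Section~\ref{sec:core} proves the results on quantifiers, from which Section~\ref{sec:main} derives the main theorem.
Section~\ref{sec:zfc} shows what remains true under the axiom of choice, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelims}

We work in $\ZF$ and state every further assumption.
We write $sy$ for the finite sequence $s$ extended by $y$, and $\beta\res n$ for the first $n$ entries of $\beta$.
For a set $T$ of finite sequences, $\ch_T(s)=\{y\mid sy\in T\}$ is the set of \emph{children} of $s$.

\subsection*{Justification theory}

A \emph{vocabulary} is a set $\Sigma$ of atoms.
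Its \emph{fact space} $\F$ consists of the atoms, their negations, and the logical facts $\Fa<\Un<\Tr$.
The involution $\n$ exchanges each atom with its negation and $\Tr$ with $\Fa$, and it fixes $\Un$.
We apply it elementwise to sets, sequences and trees.

\begin{definition}
A \emph{frame} over $\Sigma$ consists of a set $\Fd=\n\Fd$ of non-logical facts, called \emph{defined}, and, for each $x\in\Fd$, a nonempty family of nonempty subsets of $\F$, called the \emph{bodies} of $x$.
All other facts are \emph{open}.
The frame is \emph{complementary} if, for every $x\in\Fd$:
\begin{itemize}
\item[(C1)] if $A$ is a body of $x$ and $B$ is a body of $\n x$, then $A\cap\n B\neq\emptyset$;
\item[(C2)] if $Z\subseteq\F$ meets every body of $x$, then $\n Z$ contains a body of $\n x$.
\end{itemize}
\end{definition}

In \cite{MB22}, complementarity is phrased using functions that select one element from each body.
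If $\F$ is well-orderable, a set meets every body exactly when it contains the image of such a function, and the two definitions agree.

We write $x\leftarrow A$ if $A$ is a body of $x$.
In examples we only list the bodies of atoms $x$.
The bodies of $\n x$ are then the sets $\n Z$, where $Z$ ranges over the subsets of the union of the bodies of $x$ that meet every body of $x$.
The resulting frame is complementary.

\begin{definition}\label{def:just}
A \emph{(tree-like) justification} of $x\in\Fd$ is a nonempty set $J$ of finite sequences of facts that start with $x$, closed under nonempty prefixes, such that for each $s\in J$ with last entry $y$,
\begin{itemize}
\item $\ch_J(s)$ is a body of $y$ if $y$ is defined, and
\item $\ch_J(s)$ is empty if $y$ is open.
\end{itemize}
A \emph{wide justification} is defined in the same way, with ``contains a body'' in place of ``is a body''.
\end{definition}

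A node thus has one child per element of the chosen body, as in the correspondence with strategies in \cite{MBD20}.
The labeled trees of \cite{MB22} also allow siblings with equal labels.
In $\ZFC$ this makes no difference, since duplicates can be deleted.

A \emph{branch} is an infinite sequence of defined facts, or a finite sequence of defined facts followed by an open fact.
It is a branch \emph{of $J$} if all its nonempty finite prefixes lie in $J$.

\begin{definition}
A \emph{branch evaluation} $\be$ maps branches to facts.
It \emph{respects negation} if $\be(\n\br)=\n\be(\br)$ for all $\br$.
A \emph{system} is a frame together with a branch evaluation.
An \emph{interpretation} is a map $I\colon\F\to\{\Fa,\Un,\Tr\}$ that commutes with $\n$ and fixes the logical facts.
The \emph{supported value} of $x\in\Fd$ is
\[\SV(x,I)=\max_J\,\min_{\br}\,I(\be(\br)),\]
where $J$ ranges over the justifications of $x$ and $\br$ over the branches of $J$.
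We put $\max\emptyset=\Fa$ and $\min\emptyset=\Tr$.
\end{definition}

\subsection*{Set theory}

We put $\R=2^\omega$ and identify $\R^2$ and $\R^\omega$ with $\R$ by fixed definable homeomorphisms.
In a \emph{game on $X$}, two players alternately pick elements of $X$, and a given subset of $X^\omega$ decides the winner.
Rules restricting the moves are accommodated by letting the first offender lose.
$\AD$ says that in every game on $\{0,1\}$, or equivalently on $\omega$, one player has a winning strategy.
$\ADR$ says the same for games on $\R$.
\emph{Uniformization} says that every $\R$-indexed family of nonempty subsets of $\R$ has a choice function.
$\DC$ is the axiom of dependent choices, and $\Theta$ is the least nonzero ordinal onto which $\R$ cannot be mapped.

A set $U\subseteq\R$ is \emph{Suslin} if there are an ordinal $\kappa$ and a tree $S$ on $2\times\kappa$ such that $r\in U$ if and only if some $\ell\in\kappa^\omega$ satisfies $(r\res n,\ell\res n)\in S$ for all $n$.
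We call such an $\ell$ a \emph{witness} for $r$.
We write $A\leq_W C$ if $A$ is the preimage of $C$ under a continuous map $\R\to\R$.
Such maps are coded by reals.
We use the following known results.
\begin{itemize}
\item[(S1)] Under $\AD$, the set $\R$ is not well-orderable, and every countable family of nonempty subsets of $\R$ has a choice function. Every uncountable subset of $\R$ is equinumerous with $\R$. Any $A,C\subseteq\R$ satisfy $A\leq_W C$ or $C\leq_W\R\setminus A$ (Wadge's lemma). See \cite{Kan03,Lar23}.
\item[(S2)] $\ADR$ implies $\AD$ and uniformization \cite{Kan03}.
\item[(S3)] Under $\ADR$, the Wadge rank is a map $w$ from $\mathcal P(\R)$ onto $\Theta$ such that $w(A)<w(C)$ implies $A\leq_W C$ \cite{Sol78,Lar23}.
\item[(S4)] Under $\ADR+\DC$, every set of reals is Suslin (Woodin; see \cite{Lar23}). The same holds under $\ADR$ + ``$\Theta$ is regular''.
\end{itemize}
The second part of (S4) follows from the first.
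The inner model $L(\mathcal P(\R))$ inherits $\ADR$ and the regularity of $\Theta$, and therefore satisfies $\DC$ by a theorem of Solovay \cite{Sol78}.
The existence of a witness in a given tree is absolute.

\section{The Consistency Problem}\label{sec:problem}

\begin{definition}
A system is \emph{consistent} if $\SV(\n x,I)=\n\SV(x,I)$ for all $x\in\Fd$ and all interpretations $I$.
\emph{Tree-like consistency on $\Sigma$}, written $\TC(\Sigma)$, is the statement that every complementary frame over $\Sigma$ is consistent under every branch evaluation that respects negation.
\end{definition}

The claim of \cite{MB22} is that $\TC(\Sigma)$ holds for all $\Sigma$.
We study the following question.

\begin{center}
\fbox{\parbox{0.85\textwidth}{\textbf{Consistency problem.} For which vocabularies $\Sigma$, and under which axioms, does $\TC(\Sigma)$ hold?}}
\end{center}

We first remove truth values from the question.

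\begin{definition}
A frame is \emph{determined} if, for every $x\in\Fd$ and every set $W$ of branches, exactly one of the following holds:
\begin{itemize}
\item[(D1)] $x$ has a justification all of whose branches lie in $W$;
\item[(D2)] $\n x$ has a justification none of whose branches lies in $\n W$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:det}
A frame is consistent under all evaluations that respect negation if and only if it is determined.
\end{lemma}
\begin{proof}
Let the frame be determined, fix $\be$ and $I$, and put $W=\{\br\mid I(\be(\br))=\Tr\}$.
Then (D1) says that $\SV(x,I)=\Tr$, and (D2) says that $\SV(\n x,I)\neq\Fa$.
Hence $\SV(x,I)=\Tr$ if and only if $\SV(\n x,I)=\Fa$.
Together with the same equivalence for $\n x$, this is consistency.

Conversely, let $x$ and $W$ be given.
For $\br$ starting in $x$, let $\be(\br)$ be $\Tr$ if $\br\in W$ and $\Fa$ otherwise, and let $\be(\n\br)=\n\be(\br)$.
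Map all other branches to $\Un$.
Then $x$ and $\n x$ have supported values in $\{\Tr,\Fa\}$.
The first is $\Tr$ exactly when (D1) holds, and the second is $\Tr$ exactly when (D2) holds.
\end{proof}

\begin{example}\label{ex:game}
For a nonempty set $X$, take atoms $a_p$ and $b_p$ for $p\in X$, with the rules
\[a_p\leftarrow\{b_q\}\quad(p,q\in X),\qquad\qquad b_p\leftarrow\{a_q\mid q\in X\}\quad(p\in X).\]
Fix $e\in X$.
Given $P\subseteq X^\omega$, let $W$ consist of the branches $a_e\to b_{q_0}\to a_{q_1}\to b_{q_2}\to\cdots$ with $(q_0,q_1,\dots)\in P$.
For $x=a_e$, a justification as in (D1) is a winning strategy for the first player in the game with payoff $P$.
A justification as in (D2) is a winning strategy for the second player that may leave several moves available.
For $X=\{0,1\}$ that player can take the least available move.
So if this frame with four atoms is determined, then $\AD$ holds.
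\end{example}

In $\ZFC$, therefore, $\TC(\Sigma)$ already fails for four atoms.
The gap in \cite{MB22} lies in the proof of Theorem~4.5.
There a tree is formed from the finite prefixes of a set of selected branches, and every path through that tree is taken to be a selected branch.
An infinite path, however, need only be a limit of selected branches.

\begin{theorem}[Main theorem, $\ZF$]\label{thm:main}
Let $\Sigma$ have at least four atoms and be a surjective image of $\R$.
Then $\TC(\Sigma)$ holds if and only if
\begin{enumerate}
\item $\Sigma$ is countable (possibly finite) and $\AD$ holds, or
\item $\Sigma$ is equinumerous with $\R$, $\ADR$ holds, and $\Theta$ is regular.
\end{enumerate}
\end{theorem}

Since additional atoms can be left open, $\TC(\Sigma)$ implies $\TC(\Sigma')$ whenever $\Sigma'$ injects into $\Sigma$.
The ordinal $\omega_1$ is an uncountable surjective image of $\R$, and under $\AD$ it is not equinumerous with $\R$.
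The theorem therefore also shows that $\ZF$ refutes $\TC(\Sigma)$ for every $\Sigma$ into which $\omega_1$ injects.

\section{Constructing a Dual Tree}\label{sec:core}

To prove that a frame is determined, we must build a justification of $\n x$ when $x$ has no suitable one.
We do this in a setting without negation or open facts.

\begin{definition}
A \emph{quantifier} on a set $X$ is a family $Q\subseteq\mathcal P(X)$ that is closed under supersets, with $X\in Q$ and $\emptyset\notin Q$.
Its \emph{dual} is
\[Q^*=\{Z\subseteq X\mid Z\text{ meets every member of }Q\}=\{Z\subseteq X\mid X\setminus Z\notin Q\}.\]
Let $\Q=(Q_s)_{s\in X^{<\omega}}$ be a family of quantifiers, and put $\Q^*=(Q_s^*)_s$.
A \emph{$\Q$-tree} is a nonempty prefix-closed set $T\subseteq X^{<\omega}$ with $\ch_T(s)\in Q_s$ for all $s\in T$.
We write $[T]$ for its set of infinite paths.
For $U\subseteq X^\omega$, we say that \emph{duality holds} for $\Q$ and $U$ if there is a $\Q$-tree $T$ with $[T]\cap U=\emptyset$ or a $\Q^*$-tree $K$ with $[K]\subseteq U$.
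\end{definition}

For a single quantifier, duality is the nontrivial half of De Morgan's law
\[\neg\,Qy_0\,Qy_1\cdots\;(y_n)_n\notin U\quad\Longleftrightarrow\quad Q^*y_0\,Q^*y_1\cdots\;(y_n)_n\in U.\]
The countable case is easy, because a set can be presented one element at a time.

\begin{proposition}[$\AD$]\label{prop:countable}
If $X$ is countable, then duality holds for all $\Q$ and $U$.
\end{proposition}
\begin{proof}
Two players build a sequence $s$, which is initially empty.
Proposer offers an element of $X$.
Chooser accepts it, in which case it is appended to $s$, or declines it.
Then Proposer makes the next offer.
If Chooser declines forever at $s$, then Proposer wins exactly when the set of elements offered at $s$ is in $Q_s$.
Otherwise Proposer wins exactly when the infinite sequence is not in $U$.
By $\AD$, one player has a winning strategy.
We define a tree by recursion, attaching to each node $s$ a position $p_s$ that follows this strategy and in which $s$ has just been reached.

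Suppose the strategy is Proposer's.
The children of $s$ are the elements offered from $p_s$ when Chooser keeps declining.
They form a member of $Q_s$.
The position $p_{sy}$ arises when Chooser accepts the first offer of $y$.
Each path of the tree comes from a run that follows the strategy, so it lies outside $U$.

Suppose the strategy is Chooser's.
The children of $s$ are the elements $y$ that Chooser accepts from $p_s$ after some finite list of declined offers.
The first such list, in a fixed enumeration of $X^{<\omega}$, defines $p_{sy}$.
If some $A\in Q_s$ contained no child, then Proposer could enumerate $A$, be declined forever, and win.
So the tree is a $\Q^*$-tree, and its paths lie in $U$.
\end{proof}

A set of reals cannot be presented in this way.
For the remainder of this section, assume $\ADR$, and fix a family $\Q$ of quantifiers on $\R$ and a Suslin set $U\subseteq\R^\omega$, given by a tree $S$ on $2\times\kappa$.
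We first cut the quantifiers down to a size that $\ADR$ can handle.
Let
\[\Delta=\{A\subseteq\R\mid A\text{ is definable from }\Q,\ S,\text{ ordinals and a real}\},\qquad D_s=Q_s\cap\Delta.\]
Here $\Q$ is a single parameter; the members of the $Q_s$ are not allowed as parameters.
As usual for ordinal definability, $\Delta$ is itself definable from $\Q$ and $S$.
It is closed under complements and continuous preimages, and $\R\in D_s$ for all $s$.
The next lemma is Solovay's argument \cite{Sol78}.

\begin{lemma}\label{lem:small}
There is a surjection from $\R$ onto $\Delta$.
\end{lemma}
\begin{proof}
For each real $r$, the reals definable from $\Q$, $S$, $r$ and ordinals are well-orderable, so they do not exhaust $\R$.
By uniformization, some function $g$ maps each $r$ to a real that is not so definable.
Let $C\subseteq\R$ be the graph of $g$.
If $C$ were in $\Delta$ with real parameter $r$, then $g(r)$ would be so definable.
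Hence $C\notin\Delta$.
By Wadge's lemma and the closure properties of $\Delta$, every $A\in\Delta$ satisfies $A\leq_W C$, and so is described by the code of a continuous map.
\end{proof}

Fix such a surjection.
In the games below, to \emph{name} a member of $\Delta$ is to play a real that is mapped to it.
These are games on $\R$, so they are determined.
Two observations will be needed.
\begin{itemize}
\item The winner of such a game does not depend on the surjection. By uniformization, names for one surjection can be translated into names for another, and strategies can be translated with them.
\item For an $\R$-indexed family of games won by the same player, winning strategies can be chosen simultaneously. Consider the game in which the opponent first picks the index. The opponent has no winning strategy in it, so the player has one.
\end{itemize}

Next we measure how well a sequence satisfies $U$.
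For $\beta\in U$, let $\ell_\beta$ be its lexicographically least witness, and put $\varphi_n(\beta)=\ell_\beta\res n$.
For $\beta\notin U$, put $\varphi_n(\beta)=\infty$.
We well-order $\kappa^n\cup\{\infty\}$ lexicographically, with $\infty$ on top.

\begin{lemma}\label{lem:limit}
Let $\beta,\beta_0,\beta_1,\ldots\in\R^\omega$.
Suppose that $\beta_0\in U$ and that, for all $n$, $\beta_n\res n=\beta\res n$ and $\varphi_n(\beta_{n+1})\leq\varphi_n(\beta_n)$.
Then $\beta\in U$.
\end{lemma}
\begin{proof}
By induction, every $\beta_n$ is in $U$.
For fixed $k$, the sequence $(\ell_{\beta_n}\res k)_{n\geq k}$ is lexicographically non-increasing, hence eventually constant.
The eventual values are the prefixes of a single $\ell\in\kappa^\omega$.
Since $\beta_n$ converges to $\beta$, the reals identified with $\beta_n$ and $\beta$ agree on their first $k$ bits for all large $n$.
So $\ell$ is a witness for $\beta$.
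\end{proof}

\begin{definition}
Let $s,t\in\R^{n+1}$.
In the \emph{comparison game} $C(s,t)$, Challenger and Defender extend a left sequence, starting from $s$, and a right sequence, starting from $t$.
When the current sequences are $s'$ and $t'$, a round has four steps:
\begin{enumerate}
\item Challenger names some $A\in D_{s'}$;
\item Defender names some $B\in D_{t'}$;
\item Challenger picks some $z\in B$, which is appended to $t'$;
\item Defender picks some $y\in A$, which is appended to $s'$.
\end{enumerate}
Defender wins if the final left sequence $\alpha$ and right sequence $\beta$ satisfy $\varphi_n(\alpha)\leq\varphi_n(\beta)$.
We write $s\preceq t$ if Defender has a winning strategy.
For $s\in\R^{<\omega}$ and $y\in A\subseteq\R$, we call $y$ \emph{best in $A$ at $s$} if $sy\preceq sz$ for all $z\in A$.
\end{definition}

By the first observation above, the relation $\preceq$ is definable from $\Q$ and $S$ alone.
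By the second, we may fix a winning strategy for the winner of every comparison game.

\begin{lemma}\label{lem:best}
For every $s\in\R^n$, every nonempty $A\subseteq\R$ has a best element at $s$.
\end{lemma}
\begin{proof}
Otherwise, uniformization gives $y_0,y_1,\ldots\in A$ such that Challenger wins each game $C_i=C(sy_i,sy_{i+1})$.
We run all these games together, with Challenger following the winning strategies.
We build sequences $\beta_i$ extending $sy_i$, where $\beta_i$ is the left sequence of $C_i$ and $\beta_{i+1}$ is its right sequence.

In each round, Challenger first names a set $A_i$ in every $C_i$.
In $C_i$, Defender answers with the name of $A_{i+1}$, and Challenger picks some $z_{i+1}\in A_{i+1}$.
We obtain $z_0\in A_0$ from the name of $A_0$ by uniformization.
Finally, Defender picks $z_i$ in $C_i$.
All moves are legal, and $z_i$ has been appended to $\beta_i$.

Since Challenger wins every run, $\varphi_n(\beta_0)>\varphi_n(\beta_1)>\cdots$.
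This is impossible in a well-order.
\end{proof}

Let $K$ be the tree that contains the empty sequence and satisfies, for $s\in K$,
\[\ch_K(s)=\{y\mid y\text{ is best in }A\text{ at }s\text{ for some }A\in D_s\}.\]
Although $K$ only refers to sets in $\Delta$, it answers every member of $Q_s$.

\begin{lemma}\label{lem:dual}
$K$ is a $\Q^*$-tree.
\end{lemma}
\begin{proof}
Let $s\in K$ and $A=\R\setminus\ch_K(s)$.
This set is definable from $\Q$, $S$ and a real coding $s$, so $A\in\Delta$.
Suppose $A\in Q_s$.
Then $A\in D_s$ and $A\neq\emptyset$.
By Lemma~\ref{lem:best}, $A$ has a best element at $s$, and that element lies in $\ch_K(s)$.
This contradicts the definition of $A$.
Hence $A\notin Q_s$, that is, $\ch_K(s)\in Q_s^*$.
\end{proof}

\begin{theorem}[$\ADR$]\label{thm:core}
Duality holds for every family $\Q$ of quantifiers on $\R$ and every Suslin set $U\subseteq\R^\omega$.
\end{theorem}
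\begin{proof}
Consider the following game $G$, which starts from the empty sequence.
When the current sequence is $s$, Proposer names some $A\in D_s$ and Chooser appends an element of $A$ to $s$.
Chooser wins if the final sequence is in $U$.

If Proposer has a winning strategy, then the set named at $s$ is determined by $s$.
The sequences that Chooser can produce against this strategy form a $\Q$-tree with no path in $U$.

Suppose instead that Chooser has a winning strategy $\tau$.
By Lemma~\ref{lem:dual}, it suffices to show that $[K]\subseteq U$.
Let $\beta\in[K]$.
By uniformization, choose for each $k$ a name of a set $A_k\in D_{\beta\res k}$ in which $\beta(k)$ is best at $\beta\res k$.

We build sequences $\beta_0,\beta_1,\ldots$ with $\beta_n\res n=\beta\res n$.
The sequence $\beta_0$ will come from a run of $G$ that follows $\tau$.
The sequences $\beta_{n+1}$ and $\beta_n$ will be the left and right sequences of a run of
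\[C_n=C\bigl(\beta\res(n+1),\ \beta_n\res(n+1)\bigr)\]
that follows a winning strategy of Defender.
Before stage $k$, the prefixes $\beta_0\res k,\dots,\beta_k\res k$ are known, and the runs of $G,C_0,\dots,C_{k-1}$ have reached these prefixes.
Stage $k$ proceeds as follows.
\begin{enumerate}
\item Put $B_k=A_k$, which lies in $D_{\beta_k\res k}$.
For $n=k-1,\dots,0$, let Challenger name $B_{n+1}$ in $C_n$, and let $B_n\in D_{\beta_n\res k}$ be Defender's answer.
\item Let Proposer name $B_0$ in $G$, and let $\beta_0(k)\in B_0$ be the answer of $\tau$.
\item For $n=0,\dots,k-1$, let Challenger pick $\beta_n(k)\in B_n$ in $C_n$, and let $\beta_{n+1}(k)\in B_{n+1}$ be Defender's answer.
\end{enumerate}
Each of the runs has now advanced by one round.
Moreover $\beta_k(k)\in A_k$, and $\beta(k)$ is best in $A_k$.
Hence $\beta\res(k+1)\preceq\beta_k\res(k+1)$, so the run of $C_k$ can be started and the construction continues.

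In the end $\beta_0\in U$, because $\tau$ is winning, and $\varphi_n(\beta_{n+1})\leq\varphi_n(\beta_n)$ for all $n$, because Defender wins $C_n$.
Lemma~\ref{lem:limit} gives $\beta\in U$.
\end{proof}

\section{Tree-Like Consistency is a Determinacy Axiom}\label{sec:main}

We need two more lemmas.
The first is the valid half of the argument in \cite[Lemma 5.2]{MB22}.
It shows that (D1) and (D2) exclude each other.

\begin{lemma}\label{lem:common}
Suppose that $\F$ is well-orderable, or that $\F$ is equinumerous with $\R$ and uniformization holds.
If $J$ and $J'$ are justifications of $x$ and $\n x$ in a complementary frame, then $J$ has a branch $\br$ such that $\n\br$ is a branch of $J'$.
\end{lemma}
\begin{proof}
By (C1), each node of $J\cap\n J'$ that ends in a defined fact has a child in $J\cap\n J'$.
Choose one child for every such node and follow these choices from the root.
\end{proof}

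The second lemma is well known.
By \emph{set choice} we mean that every family $(\mathcal A_p)_{p\in\R}$ of nonempty collections of nonempty subsets of $\R$ has a choice function.

\begin{lemma}[$\ADR$]\label{lem:regular}
Set choice holds if and only if $\Theta$ is regular.
\end{lemma}
\begin{proof}
Let $\Theta$ be regular, and let $g(p)$ be the least Wadge rank of a member of $\mathcal A_p$.
The range of $g$ is an image of $\R$, so its order type is below $\Theta$.
It is therefore bounded strictly below $w(C)$ for some $C$.
By (S3), each $\mathcal A_p$ has a member that is a continuous preimage of $C$.
Uniformization chooses a code of a suitable map for each $p$.

If $\Theta$ is singular, then some $g\colon\R\to\Theta$ has cofinal range.
Set choice would give, for each $p$, a prewellordering of $\R$ of length $g(p)+1$.
Sending $(p,q)$ to the rank of $q$ in the $p$-th prewellordering would then map $\R^2$ onto $\Theta$, which is impossible.
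\end{proof}

We begin with the necessity of the axioms.

\begin{proposition}\label{prop:necessary}
Let $\Sigma$ have at least four atoms and be a surjective image of $\R$.
If $\TC(\Sigma)$ holds, then so does one of the two conditions of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:det}, all complementary frames over $\Sigma$ are determined.
By Example~\ref{ex:game}, $\AD$ holds.

Take three atoms $r,c_0,c_1$, and let $X$ be the set of remaining atoms.
We claim that every family $(P_a)_{a\in X}$ of nonempty subsets of $\R$ has a choice function.
Consider the rules
\[r\leftarrow X,\qquad a\leftarrow\{c_i\},\qquad c_j\leftarrow\{c_i\}\qquad(a\in X,\ i,j\in\{0,1\}).\]
Let $W$ consist of the branches $r\to a\to c_{i_0}\to c_{i_1}\to\cdots$ with $(i_0,i_1,\dots)\in P_a$.
In any justification of $\n r$, the root has some child $\n a$, and below it every sequence of $\n c_0$ and $\n c_1$ occurs.
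As $P_a\neq\emptyset$, (D2) fails for $r$.
So (D1) holds.
A justification witnessing (D1) has exactly one branch through each $a\in X$, and that branch spells out an element of $P_a$.
This proves the claim.

Applied to the fibers of a surjection $\R\to\Sigma$, the claim gives an injection of $X$ into $\R$.
Hence $\Sigma$ injects into $\R$.
By (S1), $\Sigma$ is countable or equinumerous with $\R$.
In the first case we are done, so assume the second.

Now the claim gives uniformization.
In Example~\ref{ex:game} for $X=\R$, the second player can therefore select one of the available moves in every position.
This proves $\ADR$.

Finally, let $(\mathcal A_p)_{p\in\R}$ be as in set choice.
Take defined atoms $r$ and $a_p$, open atoms $b_q$, and the rules
\[r\leftarrow\{a_p\mid p\in\R\},\qquad a_p\leftarrow\{b_q\mid q\in A\}\quad(A\in\mathcal A_p).\]
Let $W$ be the set of all branches.
Every justification of $\n r$ has a branch of length three, so (D2) fails.
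Hence $r$ has a justification, and it picks a member of each $\mathcal A_p$.
By Lemma~\ref{lem:regular}, $\Theta$ is regular.
\end{proof}

Sufficiency rests on Section~\ref{sec:core}.

\begin{proposition}\label{prop:sufficient}
Each of the two conditions of Theorem~\ref{thm:main} implies $\TC(\Sigma)$.
\end{proposition}
\begin{proof}
Fix a complementary frame, a defined fact $x$ and a set $W$ of branches.
By Lemmas~\ref{lem:det} and~\ref{lem:common}, it suffices to prove that (D1) or (D2) holds.

For $s\in\F^{<\omega}$, let $y$ be the last entry of $xs$.
If $y$ is defined, let $Q_s$ consist of the subsets of $\F$ that contain a body of $y$.
Otherwise let $Q_s=\{\F\}$.
For a finite or infinite sequence $\beta$ of facts, let $\widehat\beta$ be the sequence $x\beta$, cut off after its first open fact if it has one.
Put $U=\{\beta\in\F^\omega\mid\widehat\beta\notin W\}$.

Duality holds for $\Q$ and $U$.
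Under the first condition this is Proposition~\ref{prop:countable}.
Under the second, it follows from Theorem~\ref{thm:core} and (S4) after identifying $\F$ with $\R$.
Let $T$ be the tree that duality provides, and put $\widehat T=\{\widehat s\mid s\in T\}$.
Every node of $T$ lies on a path, by countability or by uniformization.
So every branch of $\widehat T$ has the form $\widehat\beta$ with $\beta\in[T]$.
There are two cases.
\begin{itemize}
\item If $T$ is a $\Q$-tree with no path in $U$, then $\widehat T$ is a wide justification of $x$ with all branches in $W$.
\item If $T$ is a $\Q^*$-tree with all paths in $U$, then by (C2), $\n\widehat T$ is a wide justification of $\n x$ with no branch in $\n W$.
\end{itemize}

It remains to prune this wide justification.
For every node that ends in a defined fact, choose a body of that fact contained in the set of its children.
Under the first condition these are countably many choices of reals, which (S1) permits.
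Under the second they are an instance of set choice, which Lemma~\ref{lem:regular} provides.
The nodes reachable from the root through the chosen bodies form a justification, and it has no new branches.
\end{proof}

\begin{theorem}[Main theorem, restated]
Let $\Sigma$ have at least four atoms and be a surjective image of $\R$.
Then $\TC(\Sigma)$ holds if and only if either $\Sigma$ is countable and $\AD$ holds, or $\Sigma$ is equinumerous with $\R$, $\ADR$ holds and $\Theta$ is regular.
\end{theorem}
\begin{proof}
The two directions are Propositions~\ref{prop:necessary} and~\ref{prop:sufficient}.
\end{proof}

The necessity proof uses that a justification makes a single choice at each sequence of facts.
If siblings may have equal labels, a justification can keep several choices side by side.
Theorem~\ref{thm:core} then gives consistency for more vocabularies, including $\omega_1$.

\begin{proposition}[$\ADR+\DC$]\label{prop:repeated}
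Take as justifications all rooted trees labeled by facts in which nodes with open labels are leaves, and the labels of the children of any other node form a body of its label.
If $\Sigma$ is a surjective image of $\R$, then every complementary frame over $\Sigma$ is consistent under every evaluation that respects negation.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:det} holds with the same proof, and (C1) and $\DC$ show that (D1) and (D2) exclude each other.

Fix $x$, $W$ and a surjection $\pi\colon\R\to\F$.
Label the empty sequence with $x$ and each $sr\in\R^{<\omega}$ with $\pi(r)$.
If the label of $s$ is defined, let $Q_s$ consist of the sets that contain $\pi^{-1}[A]$ for some body $A$ of that label.
Otherwise let $Q_s=\{\R\}$.
Define $U$ from the sequences of labels as in Proposition~\ref{prop:sufficient}, and apply Theorem~\ref{thm:core} and (S4).
Cut the resulting tree at open labels, and in the dual case negate all labels.
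Its branches are as required in (D1) or (D2).
At each node with a defined label, the labels of the children contain a body of that label; in the dual case this uses (C2).

Call such a body \emph{available} at the node, and call $\emptyset$ available at a leaf.
Fix a set $A_0$ available at the root $s_0$.
Form the tree of all sequences $(s_0,A_0),\dots,(s_k,A_k)$ in which each $A_i$ is available at $s_i$ and each $s_{i+1}$ is a child of $s_i$ with label in $A_i$.
Give such a sequence the label of $s_k$.
The labels of its children form exactly $A_k$.
So this tree is a justification, and it has no new branches.
\end{proof}

\section{Borel Selections Suffice under Choice}\label{sec:zfc}

In this section we work in $\ZFC$, with an arbitrary vocabulary.
Theorem~4.5 of \cite{MB22} aims to turn a selection of one branch from each justification of $x$ into a justification of $\n x$.
We show that this is possible whenever the selection is made in a Borel way.
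A related principle occurs in intuitionistic mathematics, where Veldman \cite{Vel09} turns continuous ``anti-strategies'' into strategies when one player has finitely many options at each move.

Write $J\res n$ for the set of nodes of $J$ of length at most $n$.
We give the set of justifications of $x$ the topology whose basic open sets fix some $J\res n$.
We give the set of branches the topology whose basic open sets fix a finite prefix.
A \emph{Borel selection} for $x$ is a Borel set $M$ of pairs $(J,\br)$ that relates every justification $J$ of $x$ to at least one branch of $J$.
A branch is \emph{selected} if it occurs in some pair of $M$.

The set of selected branches is only a projection of a Borel set.
Martin's theorem, that Borel games on any set are determined \cite{Mar75}, \cite[Theorem 20.5]{Kec95}, therefore does not apply to it directly.

\begin{theorem}[$\ZFC$]\label{thm:borel}
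If $M$ is a Borel selection for $x$ in a complementary frame, then $\n x$ has a justification all of whose branches are negations of selected branches.
\end{theorem}
\begin{proof}
Put $x_0=x$.
In round $k$ of a game, Proposer plays a body of $x_k$ and Chooser picks an element $x_{k+1}$ of it.
These moves are skipped once an open fact has been picked.
At the end of every round $k$, Chooser also announces a tree of the form $J\res(k+2)$, for some justification $J$ of $x$, which agrees with the earlier announcements.
A run thus determines a justification $J$ and a branch $\br$, both continuously.
Chooser wins if $(J,\br)\in M$.
This game is Borel, hence determined.

Let $\sigma$ be a strategy for Proposer.
We define a justification $J$ level by level.
Suppose that $J\res(k+1)$ is known and contains $s=(x_0,\dots,x_k)$ with $x_k$ defined.
Let $\ch_J(s)$ be the body that $\sigma$ plays after Chooser's moves
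\[(x_1,J\res2),\ (x_2,J\res3),\ \dots,\ (x_k,J\res(k+1)).\]
These moves are legal by induction, and they only mention levels that are already known.
Now take a branch $\br$ of $J$ with $(J,\br)\in M$.
By following $\br$ and announcing the levels of $J$, Chooser defeats $\sigma$.

Hence Chooser has a winning strategy $\tau$.
Build a tree $T$ with root $x$, attaching to each node a position that follows $\tau$.
The children of a node ending in a defined fact $y$ are the facts that $\tau$ picks in answer to some body of $y$.
For each child, choose one such body to extend the position.
These children meet every body of $y$, so by (C2), $\n T$ is a wide justification of $\n x$.
Every branch of $T$ comes from a run won by Chooser and is therefore selected.
Pruning $\n T$ gives the required justification.
\end{proof}

\begin{corollary}[$\ZFC$]\label{cor:borel}
A complementary system whose evaluation respects negation is consistent if and only if, for every defined $x$ and every interpretation $I$, there is a Borel selection for $x$ all of whose selected branches $\br$ satisfy $I(\be(\br))\leq\SV(x,I)$.
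\end{corollary}
\begin{proof}
Lemma~\ref{lem:common} gives $\SV(\n x,I)\leq\n\SV(x,I)$.
Given a selection as stated, Theorem~\ref{thm:borel} gives the opposite inequality.

Conversely, in a consistent system, take a justification $J'$ of $\n x$ all of whose branches have value at least $\n\SV(x,I)$.
The set of pairs $(J,\br)$ such that $\n\br$ is a branch of $J'$ is closed.
It is a Borel selection by Lemma~\ref{lem:common}, and its selected branches have value at most $\SV(x,I)$.
\end{proof}

The condition holds in particular if $\br\mapsto I(\be(\br))$ is Borel for every $I$: take all pairs $(J,\br)$ with $I(\be(\br))\leq\SV(x,I)$.
This special case is also a direct consequence of Martin's theorem.
It covers the supported, Kripke-Kleene, stable and well-founded evaluations, so the gap in \cite{MB22} does not affect them.

\section{Conclusion}\label{sec:concl}

Tree-like consistency for all complementary frames and all evaluations that respect negation is a set-theoretic axiom.
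With the definitions of Section~\ref{sec:prelims}, it is $\AD$ on countable vocabularies with at least four atoms, and it is $\ADR$ + ``$\Theta$ is regular'' on the continuum.
The latter theory is thus characterized by a single principle about games in which one player moves with arbitrary sets of reals.
In $\ZFC$, results derived from \cite[Theorem 3.2]{MB22} need to be revisited.
This includes the equivalence of graph-like consistency and graph-reducibility stated in the conclusion of that paper.
Corollary~\ref{cor:borel} identifies the systems to which the theorem may still be applied.

Two questions remain open.
Theorem~\ref{thm:main} does not cover vocabularies that are not images of $\R$ and contain no copy of $\omega_1$.
For trees with repeated labels we have only proved a sufficient condition, and we do not know whether it is consistent with $\ZF+\DC$ that the conclusion of Proposition~\ref{prop:repeated} holds for every vocabulary.

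\begin{thebibliography}{99}

\bibitem{Acz75}
P.~Aczel (1975): \emph{Quantifiers, games and inductive definitions}.
In: Proceedings of the Third Scandinavian Logic Symposium, North-Holland, pp.~1--14.

\bibitem{Den93}
M.~Denecker (1993): \emph{Knowledge representation and reasoning in incomplete logic programming}.
Ph.D. thesis, K.U.Leuven.

\bibitem{DBS15}
M.~Denecker, G.~Brewka \& H.~Strass (2015): \emph{A formal theory of justifications}.
In: LPNMR 2015, LNCS 9345, Springer, pp.~250--264.

\bibitem{GS53}
D.~Gale \& F.~M. Stewart (1953): \emph{Infinite games with perfect information}.
In: Contributions to the Theory of Games II, Princeton University Press, pp.~245--266.

\bibitem{GH17}
V.~Gitman \& J.~D. Hamkins (2017): \emph{Open determinacy for class games}.
In: Foundations of Mathematics, Contemporary Mathematics 690, AMS. arXiv:1509.01099.

\bibitem{Kan03}
A.~Kanamori (2003): \emph{The Higher Infinite}, second edition. Springer.

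\bibitem{Kec95}
A.~S. Kechris (1995): \emph{Classical Descriptive Set Theory}. Springer.

\bibitem{Lar23}
P.~B. Larson (2023): \emph{Extensions of the Axiom of Determinacy}.
University Lecture Series 78, AMS.

\bibitem{Mar75}
D.~A. Martin (1975): \emph{Borel determinacy}.
Annals of Mathematics 102, pp.~363--371.

\bibitem{Mar83}
D.~A. Martin (1983): \emph{The real game quantifier propagates scales}.
In: Cabal Seminar 79--81, Lecture Notes in Mathematics 1019, Springer, pp.~157--171.

\bibitem{MB22}
S.~Marynissen \& B.~Bogaerts (2022): \emph{Tree-like justification systems are consistent}.
In: ICLP 2022, EPTCS. arXiv:2208.03089.

\bibitem{MBD20}
S.~Marynissen, B.~Bogaerts \& M.~Denecker (2020): \emph{Exploiting game theory for analysing justifications}.
Theory and Practice of Logic Programming 20(6), pp.~880--894.

\bibitem{MPBD18}
S.~Marynissen, N.~Passchyn, B.~Bogaerts \& M.~Denecker (2018): \emph{Consistency in justification theory}.
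In: NMR 2018, pp.~41--52.

\bibitem{Mos09}
Y.~N. Moschovakis (2009): \emph{Descriptive Set Theory}, second edition. AMS.

\bibitem{Myc64}
J.~Mycielski (1964): \emph{On the axiom of determinateness}.
Fundamenta Mathematicae 53, pp.~205--224.

\bibitem{Sar15}
G.~Sargsyan (2015): \emph{Hod Mice and the Mouse Set Conjecture}.
Memoirs of the American Mathematical Society 236(1111).

\bibitem{Sol78}
R.~M. Solovay (1978): \emph{The independence of DC from AD}.
In: Cabal Seminar 76--77, Lecture Notes in Mathematics 689, Springer, pp.~171--183.

\bibitem{Vel09}
W.~Veldman (2009): \emph{The problem of the determinacy of infinite games from an intuitionistic point of view}.
In: Games: Unifying Logic, Language, and Philosophy, Springer. See also arXiv:1311.6988.

\end{thebibliography}

\end{document}
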